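# A Short Proof of the Feasibility Alternative for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Gao and Huang used topological degree to show that an infeasible complementarity problem, given by a continuous function and a closed pointed convex cone in $R^n$, has an $\alpha$-exceptional family of elements for every $\alpha\geqslant 0$. We obtain this theorem from one application of Brouwer's fixed point theorem and one substitution, and we show that it implies Brouwer's theorem in turn. We derive their Hilbert space version, for $f(x)=x/\beta-T(x)$ with $\beta>0$ and $T$ completely continuous, from Schauder's theorem applied to a mapping that does not involve $\alpha$. In that version unsolvability can replace infeasibility, and a single family serves for all $0\leqslant\alpha<\beta$.

**Key words:** Complementarity problem, Feasibility, Exceptional family of elements, Fixed point, Metric projection

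## 1. Introduction

Let $K$ be a closed convex cone in a real Hilbert space $H$, with dual cone $K^*$, and let $f:H\to H$. The nonlinear complementarity problem $NCP(f,K,H)$ asks for a point $x\in K$ such that $f(x)$ lies in $K^*$ and is orthogonal to $x$. The problem is feasible if these requirements can be met once orthogonality is dropped.

A standard way to prove solvability is to show that its failure would produce an unbounded family of solutions of perturbed problems, called an exceptional family of elements (see [5–7]). Isac [4] carried this method over to feasibility for cones with $K^*\subseteq K$, and asked whether the inclusion is needed. Huang, Gao and Huang [3] removed it by modifying the notion of exceptional family. With the terminology of Definitions 3.1 and 3.2 below, their results read as follows.

**THEOREM A** [3, Theorem 3.1]. *Suppose that $K\subset R^n$ is a closed pointed convex cone, $f:R^n\to R^n$ is continuous, and $NCP(f,K,R^n)$ is infeasible. Then $f$ has an $\alpha$-exceptional family for every $\alpha\geqslant0$.*

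**THEOREM B** [3, Theorem 3.3]. *Suppose that $K\subset H$ is a closed pointed convex cone, $f(x)=x/\beta-T(x)$ with $\beta>0$ and $T:H\to H$ completely continuous, and $NCP(f,K,H)$ is infeasible. Then $f$ has an $(\alpha,\beta)$-exceptional family for every $0\leqslant\alpha<\beta$.*

The proofs in [3] build a homotopy from two nested projections, use the Brouwer or Leray–Schauder degree to find a zero on each sphere, and then exclude both endpoints of the homotopy. The closest later work known to us is that of Zhong, Wang and Fan [11], who treat the feasibility of set-valued implicit problems by a fixed point theorem of Leray–Schauder type. For solvability, Isac and Németh [8] obtained alternatives that need neither the degree nor the Leray–Schauder alternative.

In this paper we prove Theorems A and B without either tool. Each proof rests on one observation.

For Theorem A, the vector $\eta x$ in the definition of an exceptional family can be treated as a separate unknown $d$. A projection gives a solution $d(x)$ for *every* $x$, and infeasibility prevents it from vanishing. Brouwer's theorem then finds a point where $d(x)$ is a positive multiple of $x$. There is no homotopy, no truncation, and no distinction between interior and boundary points.

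For Theorem B, the parameter $\alpha$ plays no role. The mapping with nested projections used in [3] is equal to $\beta P_K\circ T$, where $P_K$ is the projection onto $K$. Working with this mapping shortens the proof and strengthens the conclusion.

The ingredients are not new. The vector $d(x)$ is $g(x)-x$, where $g$ is the mapping in the proof of [3, Theorem 3.1]. Normalizing a nowhere vanishing field before applying Brouwer's theorem is a textbook device [1, Section 9.1]. The radial truncation that we use in Hilbert space comes from the usual proof of Schaefer's theorem ([10], [2, Theorem 11.3]), and Németh [9, Theorem 6.5] applies it to complementarity problems. The case $\alpha=0$ of our Theorem 3.2 is the known alternative for solvability (see [5–7]).

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space of finite or infinite dimension, $B_r=\{x:\|x\|\leqslant r\}$, and $K\subset H$ is a nonempty closed convex cone, not necessarily pointed. Its dual cone is

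$$K^*=\{v\in H:\langle v,y\rangle\geqslant0\ \text{ for all } y\in K\}.$$

A mapping is *completely continuous* if it is continuous and takes bounded sets to relatively compact sets.

**DEFINITION 2.1.** A point $x$ is *feasible* for $NCP(f,K,H)$ if $x\in K$ and $f(x)\in K^*$. It is a *solution* if also $\langle f(x),x\rangle=0$. The problem is *feasible* if it has a feasible point.

The projection $P_K$ is continuous, and $p=P_K(z)$ is the unique point of $K$ with $\langle p-z,y-p\rangle\geqslant0$ for all $y\in K$. Taking $y\in p+K$, and then $y=0$ and $y=2p$, gives

$$p-z\in K^*,\qquad \langle p-z,p\rangle=0. \tag{2.1}$$

Conversely, a point $p\in K$ satisfying (2.1) satisfies the preceding inequality, and so equals $P_K(z)$.

**LEMMA 2.1** (Brouwer; see [1, Section 8.1]). *Every continuous mapping of a closed ball of $R^n$ into itself has a fixed point.*

## 3. Main Results

We begin in $R^n$.

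**DEFINITION 3.1** ([3]). Let $\alpha\geqslant0$. A family $\{x^r\}_{r>0}\subset K$ with $\|x^r\|\to\infty$ as $r\to\infty$ is an *$\alpha$-exceptional family* for $f$ if each member $x=x^r$ satisfies, for some $\eta=\eta_r>0$,

$$\eta x+f(x)\in K^*,\qquad \langle \eta x+f(x),\,(1+\eta)x-\alpha P_K(f(x))\rangle=0. \tag{3.1}$$

For $\alpha=0$ this is the ordinary notion of an exceptional family of elements.

**THEOREM 3.1.** *Let $K\subset R^n$ be a closed convex cone and let $f:R^n\to R^n$ be continuous. If $NCP(f,K,R^n)$ is infeasible, then for every $\alpha\geqslant0$ there is an $\alpha$-exceptional family for $f$ with $\|x^r\|=r$ for all $r>0$.*

*Proof.* Define continuous mappings on $R^n$ by

$$a(x)=\alpha P_K(f(x)),\qquad d(x)=P_K\big(x-f(x)-a(x)\big)+a(x)-x.$$

The vector $x+d(x)$ is a sum of two elements of $K$. Together with (2.1) for $z=x-f(x)-a(x)$, this gives, for every $x\in R^n$,

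$$x+d(x)\in K,\qquad d(x)+f(x)\in K^*,\qquad \langle d(x)+f(x),\,x+d(x)-a(x)\rangle=0. \tag{3.2}$$

By the first two relations, a zero of $d$ would be a feasible point. Hence $d$ has no zero, and for each $r>0$ the mapping $x\mapsto r\,d(x)/\|d(x)\|$ has a fixed point $x=x^r\in B_r$ by Lemma 2.1. Thus $\|x\|=r$ and $d(x)=\eta x$, where $\eta=\|d(x)\|/r>0$. Substituting $\eta x$ for $d(x)$ in (3.2) gives $x\in K$ and (3.1). □

This proves Theorem A. The remark and the two examples that follow concern its scope, and are not used in any proof.

**REMARK 3.1.** Brouwer's theorem is no stronger than the result it is used to prove: Theorem A, for $K=R^n_+$ and any one $\alpha\geqslant0$, implies Brouwer's theorem for the simplex.

To see this, put $\sigma(x)=\sum_i x_i$ and $\Delta=\{x\in R^n_+:\sigma(x)=1\}$, and let $h:\Delta\to\Delta$ be continuous. With $P_\Delta$ the projection onto $\Delta$, define

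$$f(x)=-h\big(P_\Delta(x/\max\{1,\sigma(x)\})\big).$$

The values of $f$ lie in $-\Delta$, so the problem is infeasible and $P_K\circ f=0$. Take a member $x$ of an $\alpha$-exceptional family with $\sigma(x)\geqslant1$, and put $y=x/\sigma(x)\in\Delta$. By (3.1), the vector $v=\eta x-h(y)$ is nonnegative and orthogonal to $x$. Therefore $\|v\|^2=-\langle v,h(y)\rangle\leqslant0$, that is, $h(y)=\eta x$. Summing the coordinates gives $\eta=1/\sigma(x)$, and so $h(y)=y$.

**EXAMPLE 3.1.** The family in Theorem 3.1 cannot always be chosen independently of $\alpha$. Let $K\subset R^2$ be generated by $(1,0)$ and $(-2,1)$, so that $K^*=\{v:0\leqslant 2v_1\leqslant v_2\}$. Let $f(x)=(1+\|x\|)(-1,1)$. All values of $f$ lie in $K\setminus K^*$, so the problem is infeasible and $P_K\circ f=f$.

Let $x$ belong to a $0$-exceptional family, and put $m=1+\|x\|$. By the converse of (2.1), a positive multiple of $x$ equals $P_K(-f(x))=(m,0)$. Hence $x=(\rho,0)$ with $0<\rho<m$. For any $\eta>0$ with $\eta x+f(x)\in K^*$, we have $\eta x+f(x)=m(s,1)$ with $0\leqslant s\leqslant 1/2$. Then

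$$\langle \eta x+f(x),\,(1+\eta)x-3f(x)\rangle=m\big[s(\rho+(4+s)m)-3m\big]\leqslant-m^2/4<0.$$

So $x$ belongs to no $3$-exceptional family.

**EXAMPLE 3.2.** Theorem 3.2 of [3] makes two assertions about a feasible but unsolvable problem in $R^n$. The first, that an ordinary exceptional family exists, is true (see Remark 3.2). The second, that for some $\alpha>0$ no $\alpha$-exceptional family exists, is false. It fails for the problem of [3, Example 3.1]:

$$K=R^2_+,\qquad f(x)=(-x_1+x_2-2,\ x_1+x_2+1).$$

The point $(0,2)$ is feasible. Since $f_2>0$ on $K$, a solution would have $x_2=0$ and hence $f_1(x)<0$, so there is no solution. At $x^r=(r,0)$, the conditions (3.1) become

$$\eta\geqslant 1+2/r,\qquad r(1+\eta)(\eta r-r-2)=\alpha(r+1)^2.$$

The left side of the equation vanishes at $\eta=1+2/r$ and tends to infinity with $\eta$. By continuity, $\{x^r\}$ is $\alpha$-exceptional for every $\alpha\geqslant0$.

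We now turn to Hilbert space.

**DEFINITION 3.2** ([3]). Let $0\leqslant\alpha<\beta$, and let $f(x)=x/\beta-T(x)$ with $T$ completely continuous. A family $\{x^r\}_{r>0}\subset K$ with $\|x^r\|\to\infty$ as $r\to\infty$ is an *$(\alpha,\beta)$-exceptional family* for $f$ if each member $x=x^r$ satisfies, for some $t=t_r>0$,

$$tx+\beta f(x)\in K^*,\qquad \langle tx+\beta f(x),\,(1+t)x-\alpha P_K(T(x))\rangle=0. \tag{3.3}$$

Here the projection is applied to $T(x)$, whereas in (3.1) it is applied to $f(x)$. Because of this difference, the dependence on $\alpha$ seen in Example 3.1 disappears.

**LEMMA 3.1** (Schauder; see [2, Corollary 11.2]). *A continuous mapping of a closed ball of $H$ into itself has a fixed point if its image is relatively compact.*

**THEOREM 3.2.** *Let $K\subset H$ be a closed convex cone, and let $f(x)=x/\beta-T(x)$, where $\beta>0$ and $T:H\to H$ is completely continuous. If $NCP(f,K,H)$ has no solution, then there is a single family $\{x^r\}_{r>0}$, with $\|x^r\|=r$, that is $(\alpha,\beta)$-exceptional for $f$ for every $0\leqslant\alpha<\beta$.*

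*Proof.* Fix $r>0$. The mapping

$$x\mapsto \frac{\beta P_K(T(x))}{\max\{1,\ \beta\|P_K(T(x))\|/r\}}$$

takes values in $B_r$. It is completely continuous, being $T$ followed by a continuous mapping of $H$. By Lemma 3.1 it has a fixed point $x=x^r$. Put $p=P_K(T(x))$, and write the denominator at $x$ as $1+t$, with $t\geqslant0$. Then $(1+t)x=\beta p$, so $x\in K$ and

$$tx+\beta f(x)=\beta\,(p-T(x)).$$

By (2.1), this vector lies in $K^*$ and is orthogonal to $p$, hence also to $x$. So (3.3) holds for every $\alpha$. If $t$ were $0$, then $x$ would be a solution. Therefore $t>0$, which forces $1+t=\beta\|p\|/r$ and $\|x\|=r$. □

An infeasible problem has no solution, so Theorem B follows.

**REMARK 3.2.** For continuous $f:R^n\to R^n$, take $\beta=1$, $T(x)=x-f(x)$ and $\alpha=0$ in Theorem 3.2. This recovers the known fact that an unsolvable problem has an ordinary exceptional family, and with it the first assertion of [3, Theorem 3.2].

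**REMARK 3.3.** The proof of Theorem B in [3] uses the mapping

$$g(x)=\alpha P_K(T(x))+P_K\big[x-\beta f(x)-\alpha P_K(T(x))\big],\qquad 0\leqslant\alpha<\beta.$$

Put $p=P_K(T(x))$, so that the expression in square brackets is $z=\beta T(x)-\alpha p$. The point $q=(\beta-\alpha)p$ lies in $K$, and $q-z=\beta(p-T(x))$ lies in $K^*$ and is orthogonal to $q$. By the converse of (2.1), $P_K(z)=q$. Hence $g=\beta P_K\circ T$, as stated in the Introduction.
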